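# The size of tree automata for (k,l)-contextual languages and wrappers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many states a deterministic stepwise tree automaton needs, in the worst case, for a $(k,l)$-contextual tree language. If the allowed forks have $n$ nodes in total, $2^{O(\sqrt n)}$ states suffice, uniformly in $k$ and $l$, and this is optimal. If the forks are learned from examples with $n$ nodes over an unrestricted alphabet, we find the exact order of the exponent for every fixed $k\ge1$ and $l\ge3$. Apart from two exceptional families of parameters, it is $(n/\log n)^{k^{l-3}}$. If $k$ and $l$ may grow up to $n$, the worst case is $2^{2^{\Theta(n)}}$ states for the learned language and $2^{2^{\Theta(\sqrt n)}}$ for the learned wrapper, which checks only the forks around a single marked node.

## 1 Introduction

A wrapper selects nodes from the tree of a web page. Raeymaekers, Bruynooghe and Van den Bussche [15] learn wrappers by collecting, from marked examples, the patterns of width $k$ and height $l$, called forks. They observed that lists of forks become slow for large parameters and widely branching pages. Their implementation therefore uses unranked tree automata, which saved both memory and time in practice [15, Section 7.2]. One of their extraction tasks nevertheless often took over half an hour.

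This raises the question of how much a better automaton construction could achieve. For the older $k$-testable languages of strings and ranked trees [5, 9], the number of states is linear in the size of the list of patterns, because a state only remembers one partial pattern. The top of an unranked tree carries a whole set of partial forks. Which of these sets must be told apart is not obvious.

We answer the question with matching upper and lower bounds. The upper bounds count the states of deterministic stepwise automata. The alphabet may grow with $n$ unless we say otherwise. The contributions are the following.

- A language given by forks with $n$ nodes in total has an automaton with $2^{O(\sqrt n)}$ states, with a constant independent of $k$, $l$ and the alphabet. The bound is attained for every fixed $k\ge1$ and $l\ge3$ (Theorem 1).
- Fix $k\ge1$ and $l\ge3$, and learn a language or a wrapper from examples with $n$ nodes. The logarithm of the worst-case number of states is as follows (Theorem 2).

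| | $l=3$ | $l\ge4$ |
|---|---|---|
| $k=1$ | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ |
| $k=2$ | $\Theta(n/\log n)$ | $\Theta\big((n/\log n)^{2^{l-3}}\big)$ |
| $k\ge3$ | $\Theta(n)$ | $\Theta\big((n/\log n)^{k^{l-3}}\big)$ |

- If $k$ and $l$ may grow up to $n$, the worst case is $2^{2^{\Theta(n)}}$ states for languages and $2^{2^{\Theta(\sqrt n)}}$ for wrappers. One example over five labels, with $k=2$, attains each bound (Theorem 3).

Section 2 gives the definitions and describes what a state has to remember. Section 3 builds the examples used in the lower bounds. Section 4 measures automata against the forks, and Section 5 against the examples. We discuss related work in Section 6, list open questions in Section 7, and conclude in Section 8.

## 2 (k,l)-Contextual Tree Languages and Their Automata

Section 2.1 recalls the notions of [15], and Section 2.2 fixes the automaton model. Section 2.3 reduces all our upper bounds to counting problems.

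### 2.1 Preliminary Definitions

Trees are finite, ordered, unranked and labeled from a finite alphabet. The root is at level 1, and the height is the number of levels. For a set $S$ of trees, $\|S\|$ is its total number of nodes. Logarithms are binary. A *box* is a product of nonempty sets, its *sides*. We write $f(S_1,\dots,S_m)$ for $\{f(s_1,\dots,s_m)\mid s_a\in S_a\}$.

A *window* of a node with $m$ children consists of $\min(k,m)$ consecutive children. The *$j$-roots* of $t=f(t_1,\dots,t_m)$ are given by $R_1(t)=\{f\}$ and
$$R_j(t)=\bigcup_{\text{windows }t_a,\dots,t_b} f\big(R_{j-1}(t_a),\dots,R_{j-1}(t_b)\big).$$
For a node $v$, we write $R_j(v)$ for the $j$-roots of its subtree. If $\pi_j$ denotes truncation to the top $j$ levels, then $\pi_j(R_{j'}(t))=R_j(t)$ for $j\le j'$. The set $F(t)$ of *forks* of $t$ is the union of $R_l(v)$ over all nodes $v$. For a set $E$ of trees, $F(E)=\bigcup_{t\in E}F(t)$.

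For extraction, some labels are designated as *marked*. Below, $G$ is a finite set of trees of height at most $l$, with at most $k$ children per node.

**Definition 1.** *The language $L(G)$ consists of the trees $t$ with $F(t)\subseteq G$. The wrapper $W(G)$ consists of the trees with exactly one marked node in which every fork containing that node belongs to $G$.*

From examples $E$, the method of [15] learns $L(F(E))$. If every example has exactly one marked node, it learns the wrapper $W(F(E))$. We use the variant without distinguishing contexts, so the wildcard that replaces all text nodes is an ordinary label.

### 2.2 Tree Automata

A deterministic *stepwise automaton* [4] has a finite state set $Q$, accepting states, an initial state for each label, and a transition function $Q\times Q\to Q$. To evaluate $f(t_1,\dots,t_m)$, it starts in the initial state of $f$ and reads the states of $t_1,\dots,t_m$ in turn. Nondeterministic automata use relations instead of functions. We write $\mathrm{sc}(L)$ for the least number of states of a deterministic automaton for $L$.

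A *context* $C$ is a tree with one unlabeled node, the *hole*, which may have children. The tree $C[t]$ is obtained by giving the hole the root label of $t$ and inserting the children of the root of $t$ before those of the hole. Trees $t$ and $t'$ are *equivalent* for $L$ if $C[t]\in L\Leftrightarrow C[t']\in L$ for all $C$. By the Myhill–Nerode theorem for stepwise automata, $\mathrm{sc}(L)$ is the number of equivalence classes [11].

Our lower bounds use only holes without children. They count the states assigned to complete subtrees, and so also apply to the other usual models of bottom-up unranked automata.

*Example 1.* Let $k=1$ and $l=2h+1$, so that forks are paths. Let $G$ contain the paths $b^m$ and $ab^m$ for $1\le m\le2h$, except $ab^{h+1}$. For a nonempty $X\subseteq\{2,\dots,h\}$, take a tree of $b$'s whose leaves are at exactly the levels in $X$. Hanging it below the path $ab^{h+1-x}$, where $2\le x\le h$, gives a member of $L(G)$ if and only if $x\notin X$. Thus $\|G\|=O(h^2)$ and $\mathrm{sc}(L(G))\ge2^{h-1}-1$.

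### 2.3 What a State Has to Remember

A *type* is the pair $(1,0)$ or a pair $(j,i)$ with $2\le j\le l$ and $0\le i\le k$. A *cut* of type $\tau=(j,i)$ is a decomposition $c[p]$ of a member of $G$ in which the hole of $c$ is at level $l-j+1$ and the root of $p$ has $i$ children. Let $D_\tau(c)$ be the set of all $p$ that form such a cut with $c$. A node with $m$ children gives $m+1$ cuts, so
$$\sum_{\tau,c}|D_\tau(c)|\le2\|G\|.\tag{1}$$

For $t=f(t_1,\dots,t_m)$, put $\mu(t)=\min(m,k)$ and
$$P_{j,i}(t)=\begin{cases}\emptyset&\text{if }i>m,\\ R_j(t)&\text{if }i=k\le m,\\ f\big(R_{j-1}(t_{m-i+1}),\dots,R_{j-1}(t_m)\big)&\text{otherwise.}\end{cases}$$
For $i=0$ this is $\{f\}$.

**Definition 2.** *The view $V_\tau(t)$ is $P_\tau(t)$, except that for a wrapper and a tree $t$ containing a mark, only the members containing a mark are kept. The signature $\sigma_\tau(t)$ is the set of all contexts $c$ with $V_\tau(t)\subseteq D_\tau(c)$.*

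Let $N_\tau$ be the number of values of $\sigma_\tau$. For wrappers, we count only over trees with at most one mark.

**Proposition 1.** *Suppose that all forks of the proper subtrees of $t$ and $t'$ are in $G$. If $\mu(t)=\mu(t')$ and all their signatures agree, then $t$ and $t'$ are equivalent for $L(G)$. Moreover, for both $L=L(G)$ and $L=W(G)$,*
$$\mathrm{sc}(L)\le1+2(k+1)\prod_\tau N_\tau .$$

**Proof** Let $v$ be the root of $t$ inside $C[t]$. A fork that avoids $v$ is either a fork of a proper subtree of $t$ or is determined by $C$ alone.

Consider a fork that contains $v$ at level $l-j+1$. If $j=1$, then $t$ contributes only its root label. Otherwise the window at $v$ is of one of two kinds.

- It consists of $k$ children from $t$. These windows exist exactly when $\mu(t)=k$, and together they contribute $P_{j,k}(t)$.
- It consists of the last $i<k$ children from $t$, followed by zero or more children from $C$. The possibilities depend only on $C$ and $\mu(t)$, and $t$ contributes $P_{j,i}(t)$.

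Windows at different nodes are chosen independently. Hence there are sets $K_\tau$ of contexts, depending only on $C$ and $\mu(t)$, such that the forks containing $v$ are exactly the trees $c[p]$ with $c\in K_\tau$ and $p\in P_\tau(t)$ for some $\tau$. They all lie in $G$ if and only if $K_\tau\subseteq\sigma_\tau(t)$ for every $\tau$. This proves the first statement. Trees with a forbidden fork in a proper subtree are rejected in every context, which gives the bound for $L(G)$.

For $W(G)$, a tree is rejected in every context if it has two marks, or a forbidden marked fork in a proper subtree. For the other trees, record also whether they contain a mark. If $t$ has none, we need $c\in\sigma_\tau(t)$ for the marked $c\in K_\tau$. If $t$ has one, then $C$ must have none, and we need $c\in\sigma_\tau(t)$ for all $c\in K_\tau$. The remaining conditions concern $C$ alone. □

For $l\le2$, every view of a type other than $(2,k)$ has at most one element, and $\sigma_{2,k}$ has at most three values. The number of states is then polynomial for fixed $k$. The interesting case is therefore $l\ge3$.

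## 3 Encoding Relations in an Example

In Section 3.1 we show that windows can express unions of boxes. Section 3.2 applies this to the inequality relation.

### 3.1 Choice Nodes and Codes

A *block* is a sequence of between 1 and $k$ trees. Let $\#$ be a padding leaf. The *choice node* with blocks $s_1,\dots,s_m$ is
$$U(s_1\mid\dots\mid s_m)=u(\#^{k-1}\,s_1\,\#^{k-1}\cdots\#^{k-1}\,s_m\,\#^{k-1}).$$
We write $U_r$ for the same construction with label $r$ instead of $u$.

Every window of a choice node meets exactly one block, and the windows meeting $s_a$ are the windows of $U(s_a)$. An *instance* of a tree is obtained by keeping one block, with its padding, at every choice node. Resolving the choice nodes one at a time gives
$$F(t)=\bigcup_{t'\text{ an instance of }t}F(t').\tag{2}$$

Let $l\ge3$ and $d=k^{l-3}$, and let $\Delta$ be a set of labels other than $r,u,\#$. For $x\in\Delta$, put $\langle x\rangle_2=U(x)$. For $h\ge3$, split a tuple $x$ of $k^{h-2}$ labels into $k$ equally long parts and put
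$$\langle x\rangle_h=U\big(\langle x^1\rangle_{h-1}\cdots\langle x^k\rangle_{h-1}\big).$$
The *code* of $x\in\Delta^d$ is $\langle x\rangle_{l-1}$. It has height $l-1$, and its leaves from $\Delta$ spell $x$.

A tree *represents* $X\subseteq\Delta^d$ if its instances are exactly the codes of the members of $X$. Every nonempty $X$ is represented by the tree $\langle X\rangle$ whose root lists the top blocks of all these codes.

A box $B=A_1\times\dots\times A_d$ has a smaller representation $[B]$. Take a code, and let its $a$-th bottom choice node list the members of $A_a$ as separate blocks. For fixed $k\ge2$, this tree has $O(\sum_a|A_a|)$ nodes.

**Proposition 2.** *Let $1\le p\le k$, and let $\rho\subseteq(\Delta^d)^p$ be a union of products $B_1\times\dots\times B_p$ of boxes. Let the example $e_\rho$ be the node $U_r$ with one block $[B_1]\cdots[B_p]$ for each product. If $t_1,\dots,t_p$ represent $X_1,\dots,X_p$, then*
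$$U_r(t_1\cdots t_p)\in L(F(e_\rho))\iff X_1\times\dots\times X_p\subseteq\rho .$$
*The same holds for $W(F(e_\rho))$ when $r$ is the only marked label.*

**Proof** If the inclusion holds, every instance of the tested tree is an instance of $e_\rho$, and (2) applies.

Conversely, suppose the tree is accepted. Take a tuple in $X_1\times\dots\times X_p$ and the corresponding instance. At each choice node, select a window containing the whole block. The resulting $l$-root has root label $r$ and displays all $pd$ labels of the tuple, in order. By (2), it is a fork of an instance of $e_\rho$. That instance has exactly $pd$ leaves from $\Delta$, and they spell a member of $\rho$. Hence the tuple is in $\rho$. □

The target here is an internal node. If $p<k$, it can be a text leaf instead. Leave $r$ unmarked, use one example per product, and append a marked leaf to the top block of each example and tested tree. The proof is unchanged.

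### 3.2 The Inequality Relation

Inequality is a union of few boxes, but checking it for all pairs amounts to checking disjointness.

**Proposition 3.** *Fix $k\ge2$. Let $l\ge3$, $d=k^{l-3}$, $b\ge1$ and $N=2^{bd}$. There is an example with $O(bd^22^b)$ nodes and $2^b+3$ labels whose language and wrapper both need $2^N-2$ states, even in a nondeterministic automaton. If $l$ is fixed too, its forks have $O(N^2)$ nodes in total.*

**Proof** Let $\Delta$ have one label for each string of $b$ bits, and let $\rho$ be inequality on $\Delta^d$. For each coordinate, bit position and bit value, take the pairs $(x,y)$ in which $x$ has that value there and $y$ has the other. These are $2bd$ products of boxes with union $\rho$, and each needs $O(d2^b)$ nodes.

By Proposition 2, $U_r(\langle X\rangle\langle Y\rangle)$ is accepted if and only if $X\cap Y=\emptyset$. For each nonempty proper subset $X$ of $\Delta^d$, fix an accepting run with $Y=\Delta^d\setminus X$. Suppose the runs for $X$ and $X'$ assign the same state to $\langle X\rangle$ and $\langle X'\rangle$. Exchanging these subtrees gives two more accepting runs, so $X'\subseteq X$ and $X\subseteq X'$. Thus there are at least $2^N-2$ states.

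Finally, $e_\rho$ has fewer than $N^2$ distinct instances. For fixed $k$ and $l$ they have bounded size, so (2) gives the last statement. □

For $k=1$ the second argument of the relation goes into the root label.

**Proposition 4.** *Fix $l\ge3$ and let $k=1$. For every $q\ge2$ there is a set $E$ of examples, with $\|E\|$ and $\|F(E)\|$ both $O(q^2)$, whose language and wrapper have $\mathrm{sc}\ge2^q-1$.*

**Proof** Let $|\Delta|=q$. For each $y\in\Delta$, take a new label $r_y$, marked in the case of the wrapper, and the example $r_y(\langle\Delta\setminus\{y\}\rangle)$. The forks are $O(q^2)$ paths of bounded length. For nonempty $X$, the tree $r_y(\langle X\rangle)$ is accepted if and only if $y\notin X$. So the trees $\langle X\rangle$ are pairwise inequivalent. □

## 4 Automata for a Given Set of Forks

Storing a set of partial forks directly costs a number of bits linear in $\|G\|$. We show that the square root suffices. Section 4.1 contains two counting arguments, and Section 4.2 combines them.

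### 4.1 Two Counting Arguments

The first argument handles all heights at once. Let $\pi_1,\pi_2,\dots$ be maps on a set $A$ such that $\pi_{j+1}(x)$ determines $\pi_j(x)$. A *test* $z$ has a level $j_z$, a finite set $D_z$, and weight $|D_z|+1$. An element $x$ *passes* $z$ if $\pi_{j_z}(x)\in D_z$.

**Proposition 5.** *Consider a family of tests of total weight at most $n$. For $X\subseteq A$, let $T(X)$ be the set of tests passed by all members of $X$. Then $T(X)$ takes at most $2^{11\sqrt n}$ values.*

**Proof** For a set $Y$ of tests, let $A(Y)$ consist of the elements passing all of them. Since $T(X)=T(A(T(X)))$, it suffices to count the sets $Y$ that are inclusion-minimal for their value of $A(Y)$.

List such a set as $z_1,\dots,z_m$ by nondecreasing level. By minimality, for each $a$ there is an $x_a$ that fails $z_a$ and passes the other tests of $Y$. If $a<a'<b$, then $z_a$ distinguishes $x_a$ from $x_{a'}$, so their images at level $j_{z_b}$ differ. Both images lie in $D_{z_b}$. Hence $z_b$ has weight at least $b$. It follows that, for every $w$, the set $Y$ has at most $w$ members of weight at most $w$.

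Fewer than $\sqrt n$ tests have weight above $\sqrt n$, which gives at most $2^{\sqrt n}$ choices among them. For $h\ge0$, put $w=\sqrt n/2^h$. At most $M=2n/w$ tests have weight in $(w/2,w]$, and $Y$ contains at most $w$ of them. The number of choices is at most $(\mathrm eM/w)^w\le2^{(2h+3)\sqrt n/2^h}$. Multiply these bounds and use $\sum_{h\ge0}(2h+3)2^{-h}=10$. □

The second argument handles the width. It says that only one side of a box can be expensive to describe.

**Proposition 6.** *Let $A$ be a set of at most $n$ tuples of length $\nu$, with $1\le\nu\le n$. In each box contained in $A$, erase a largest side but remember its position. There are $2^{O(\sqrt n)}$ possible results.*

**Proof** The case $\nu=1$ is trivial. Otherwise, specify one tuple $x$ of the box, the positions $a,b$ of a largest and a second largest side, and the size $s$ of side $b$. This gives polynomially many choices.

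The sizes of the sides have product at most $n$. Thus at most $\log n$ sides are not singletons, and each side other than $a,b$ has size at most $n^{1/3}$. An element of such a side that differs from the entry of $x$ is identified by a tuple of $A$ differing from $x$ in one position. These sides therefore account for at most $(n+1)^{n^{1/3}\log n}$ choices.

The tuples of $A$ that agree with $x$ outside $a,b$ form a bipartite graph with at most $n$ edges. Every element of side $b$ has degree at least $s$ in it. So side $b$ is an $s$-subset of a known set of size at most $n/s$. The number of these subsets is at most $(\mathrm en/s^2)^s\le\exp(2\sqrt{\mathrm en})$. □

### 4.2 The Square Root Bound

**Theorem 1.** *(a) There is an absolute constant $\gamma$ such that $\mathrm{sc}(L(G))\le2^{\gamma\sqrt n}$ for all $k$, $l$ and $G$ with $\|G\|\le n$.*

*(b) For fixed $k\ge1$ and $l\ge3$, the maximum of $\mathrm{sc}(L(G))$ over all alphabets and all $G$ with $\|G\|\le n$ is $2^{\Theta(\sqrt n)}$. The same holds for $W(G)$. For $k\ge2$, the lower bounds also hold for nondeterministic automata.*

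**Proof** (a) For $l=1$ two states suffice, so let $l\ge2$. Trees that are rejected in every context form one class. Consider any other tree $t=f(t_1,\dots,t_m)$, and a context with $C[t]\in L(G)$. The label $f$ occurs in $G$, and all forks of proper subtrees of $t$ are in $G$. By Proposition 1, it suffices to count the joint values of $\mu(t)$ and the signatures.

Let $\nu=\min(m,k-1)$, and let $X_1,\dots,X_\nu$ be the sets of $(l-1)$-roots of the last $\nu$ children. These children lie in one window of their parent in $C[t]$. So every tuple of $X_1\times\dots\times X_\nu$ occurs as a sequence of consecutive subtrees below the root of a member of $G$. In particular $\nu<n$ and $\mu(t)\le n$. For a given $\nu\ge1$ there are at most $n$ such sequences, since each is identified by its first node.

Fix $f$ and $\mu(t)$. If $\nu\ge1$, also fix the position $a$ of a largest side and all sides $X_b$ with $b\ne a$. By Proposition 6, there are $2^{O(\sqrt n)}$ ways to do so. Views with $i>\mu(t)$ are empty. For the other views, only the pairs $(\tau,c)$ with $D_\tau(c)\ne\emptyset$ matter.

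First consider such a pair with $\tau=(j,i)$ and $i<k$. If $a$ is not among the last $i$ positions, the fixed data decide whether $c\in\sigma_\tau(t)$. Otherwise, let $D'$ be the set of trees $y$ such that
$$f\big(\pi_{j-1}(X_{\nu-i+1}),\dots,\{y\},\dots,\pi_{j-1}(X_\nu)\big)\subseteq D_\tau(c),$$
where $\{y\}$ takes the place of side $a$. This set depends only on $\tau$, $c$ and the fixed data, and $|D'|\le|D_\tau(c)|$. Moreover, $c\in\sigma_\tau(t)$ if and only if $\pi_{j-1}(X_a)\subseteq D'$.

All these conditions are thus tests on the single set $X_a$. By (1), their total weight is at most $4n$. Proposition 5 leaves at most $2^{22\sqrt n}$ joint outcomes.

For $i=k$, the conditions are $\pi_j(R_l(t))\subseteq D_\tau(c)$. They are tests on the single set $R_l(t)$, again with at most $2^{22\sqrt n}$ joint outcomes. Multiplying the three counts proves (a).

(b) For wrappers, apply Proposition 5 to each type separately, with one level and the identity map. This gives $N_\tau\le2^{22\sqrt n}+1$. The number of types is fixed, so Proposition 1 gives the upper bound. For the lower bounds, use Proposition 3 or 4 with the largest $b$ or $q$ for which the forks have at most $n$ nodes. □

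Example 1 shows that (a) is optimal over two labels as well, when $l$ may grow.

## 5 Automata for a Given Set of Examples

Examples can be much smaller than their sets of forks, and they are the actual input of the learner. Section 5.1 counts the partial forks that the examples can tell apart. Sections 5.2 and 5.3 treat fixed and growing parameters. Section 5.4 considers representations other than automata. Throughout, $\|E\|\le n$.

### 5.1 Colors

The *$j$-color* of a tree $y$ is the set of nodes $v$ of the examples with $y\in R_j(v)$. Let $M_j$ be the number of $j$-colors.

Colors have a *replacement property*. Suppose that $g\in F(E)$ has the subtree $y$ at level $l-j+1$. Then $y$ comes from a node $v$ with $y\in R_j(v)$. If $y'$ has the same $j$-color, the windows at and below $v$ can be chosen again so as to give $y'$. Replacing $y$ by $y'$ therefore gives another member of $F(E)$.

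**Proposition 7.** *For fixed $k$ and $l$, the language and the wrapper learned from $E$ satisfy $\log\mathrm{sc}=O(\log n+\sum_{j<l}M_j)$.*

**Proof** Take $G=F(E)$ in Proposition 1.

A nonempty view of type $(j,i)$ with $i<k$ has the form $f(Y_1,\dots,Y_i)$. This also holds for a tree with one mark, since keeping the marked members restricts at most one side. By the replacement property, the signature is determined by $f$ and the sets of $(j-1)$-colors occurring in $Y_1,\dots,Y_i$. All labels $f$ absent from $E$ give the empty signature.

For type $(j,k)$, the set $D_\tau(c)$ is empty unless the hole of $c$ has no children. If $j<l$, the signature is thus determined by the set of $j$-colors in the view. If $j=l$, only the context consisting of the hole matters, so $N_\tau\le3$. □

An entropy argument bounds the number of colors and accounts for the logarithmic factors in our results.

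**Proposition 8.** *Fix $k\ge2$ and $l\ge3$. Then $M_1,M_2=O(n)$, and $M_j=O\big((n/\log n)^{k^{j-2}}\big)$ for $3\le j\le l$.*

**Proof** We claim that, for $j\ge2$, a tree with $w$ nodes has at most $w^{k^{j-2}}$ $j$-roots. For $j=2$, there are at most $w$ windows. For $j\ge3$, let $w_a$ be the sizes of the subtrees of the children. Each window gives a different term in the expansion of a power of $\sum_aw_a$, so $\sum_{\text{windows}}\prod_aw_a\le w^k$. By induction, the number of $j$-roots is at most
$$\sum_{\text{windows}}\Big(\prod_aw_a\Big)^{k^{j-3}}\le(w^k)^{k^{j-3}},$$
as claimed.

Now let $w_v$ count the nodes in the top $l$ levels of the subtree at $v$. Then $\sum_vw_v\le ln$ and $|R_j(v)|\le w_v^{k^{j-2}}$ for $2\le j\le l$. This gives $M_2\le ln+1$, and clearly $M_1\le n+1$.

For $j\ge3$, put $s=k^{j-2}\ge2$ and $M=M_j$. Choose one tree of each color, and let $y$ be uniformly distributed over these $M$ trees. The event $y\in R_j(v)$ has probability $p_v\le w_v^s/M$, and these events together determine $y$. The binary entropy function satisfies $H(p)\le2\sqrt p\le2p^{1/s}$. Subadditivity of entropy gives
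$$\log M\le\sum_vH(p_v)\le\frac{2ln}{M^{1/s}}.$$
Either $M\le n$, or $\log M>\log n$ and hence $M\le(2ln/\log n)^s$. □

### 5.2 Fixed Parameters

The case $(k,l)=(2,3)$ needs one more argument. In a bipartite graph $H$, let $\Gamma(X)$ be the set of common neighbors of a set $X$ of vertices from one side. Let $\beta(H)$ be the number of sets $\Gamma(X)$ with $X$ on the left. It equals the number of pairs $(X,Y)$ with $Y=\Gamma(X)$ and $X=\Gamma(Y)$, so it is symmetric in the two sides.

**Proposition 9.** *If $H$ is a union of complete bipartite graphs whose numbers of vertices sum to at most $w$, then $\beta(H)\le2^{O(w/\log w)}$.*

**Proof** For a left vertex $x$, each $\Gamma(X)$ equals $\Gamma(X\setminus\{x\})$ or its intersection with $\Gamma(\{x\})$. So deleting a vertex, on either side, divides $\beta$ by at most two. Delete all vertices that lie in more than $\frac14\log w$ of the complete graphs. There are at most $4w/\log w$ of them.

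In the remaining graph, let $X=\{x_1,\dots,x_m\}$ be inclusion-minimal for its value of $\Gamma(X)$. For each $a$ there is a $y_a$ adjacent to every member of $X$ except $x_a$. Let $S_a$ and $T_a$ be the sets of complete graphs containing $x_a$ and $y_a$, respectively. Then $S_a\cap T_b=\emptyset$ if and only if $a=b$.

Select each complete graph independently with probability $1/2$. The $m$ events "all of $S_a$ and none of $T_a$ are selected" are pairwise disjoint, and each has probability at least $w^{-1/2}$. Hence $m\le\sqrt w$. Altogether, $\beta(H)\le2^{4w/\log w}(w+1)^{\sqrt w}$. □

**Theorem 2.** *Fix $k\ge1$ and $l\ge3$. The maximum of $\log\mathrm{sc}(L(F(E)))$ over all alphabets and all $E$ with $\|E\|\le n$ is*

1. *$\Theta(\sqrt n)$ if $k=1$;*
2. *$\Theta(n)$ if $k\ge3$ and $l=3$;*
3. *$\Theta\big((n/\log n)^{k^{l-3}}\big)$ in all other cases.*

*The same holds for $W(F(E))$, over examples with one mark each. For $k\ge2$, a single example attains the lower bounds, and the bound $\Omega\big((n/\log n)^{k^{l-3}}\big)$ also holds for nondeterministic automata.*

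**Proof** For $k=1$, a fork is determined by its last node and its length, so $\|F(E)\|\le l^2n$. Theorem 1 and Proposition 4 settle this case. Let $k\ge2$ from now on.

*Lower bounds.* In Proposition 3, choose $b$ as large as possible. Then $2^b=\Theta(n/\log n)$, which gives the bound of case 3 and the nondeterministic bound.

For case 2, let $I=\{1,\dots,q\}$ and $\Delta=I^2\cup I$. Let $\rho$ consist of the triples $(x,a,a')\in I^2\times I\times I$ with $x\ne(a,a')$. It is the union, over $i\in I$, of the products
$$(\{i\}\times I)\times(I\setminus\{i\})\times I\quad\text{and}\quad(I\times\{i\})\times I\times(I\setminus\{i\}).$$
Proposition 2, with $d=1$ and $p=3$, gives an example with $O(q^2)$ nodes. For nonempty $X\subseteq I^2$, the tree $U_r(\langle X\rangle\langle\{a\}\rangle\langle\{a'\}\rangle)$ is accepted if and only if $(a,a')\notin X$. So there are at least $2^{q^2}-1$ classes.

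*Upper bounds.* Propositions 7 and 8 give $O(n)$ for $l=3$, and the bound of case 3 for $l\ge4$. Only $(k,l)=(2,3)$ remains. We apply Proposition 1 with $G=F(E)$.

Views of types $(1,0)$, $(2,0)$, $(2,1)$ and $(3,0)$ contain at most one tree, which has at most two nodes. Only $O(n)$ such trees occur in cuts, so $N_\tau=O(n)$. Also $N_{3,2}\le3$.

For $\tau=(2,2)$ or $(3,1)$, form the bipartite graph $H_\tau$ that joins $p$ to $c$ when $p\in D_\tau(c)$. Then $N_\tau\le\beta(H_\tau)+2$. Fix a node of an example, a window of that node, and the position of the cut. The resulting cuts form a complete bipartite graph: $p$ is determined by a 2-root of one child in the window, and $c$ by a 2-root of the other child, if there is one.

Each node lies in at most two windows of its parent, and $\sum_v|R_2(v)|=O(n)$. These complete graphs therefore have $O(n)$ vertices in total. Proposition 9 gives $\log N_\tau=O(n/\log n)$. □

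### 5.3 Growing Parameters

The learner of [15] increases $k$ and $l$ as negative examples arrive, so the parameters need not be constants. In this setting languages and wrappers behave differently. In a language, one part of an example can serve at many vertical shifts. In a wrapper, the mark fixes the shift.

**Theorem 3.** *Take the maximum over all $k,l\le n$, all alphabets and all $E$ with $\|E\|\le n$. For $\mathrm{sc}(L(F(E)))$ it is $2^{2^{\Theta(n)}}$. For $\mathrm{sc}(W(F(E)))$, over examples with one mark each, it is $2^{2^{\Theta(\sqrt n)}}$. Both lower bounds hold with $k=2$ and one example over five labels. The one for wrappers also holds for nondeterministic automata.*

**Proof** *Upper bound for languages.* A fork is determined by a set of nodes of $E$, so $\|F(E)\|\le n2^n$. Apply Theorem 1(a).

*Lower bound for languages.* Let $k=2$ and $l=2m+2$. Put $b_0=U(0)$, $b_1=U(1)$ and $b_*=U(0\mid1)$. For words over $\{0,1,*\}$, define
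$$K(\varepsilon)=U(u\,u),\qquad K(aw)=U\big(b_a\,K(w)\big),$$
where $u\,u$ is a block of two leaves. The instances of $K(w)$ are obtained by replacing the stars of $w$ by bits. In an instance, the $i$-th bit is at level $i+2$. Let the example be
$$e=r\Big(K(*^{m-1}0*^{m-1}1*^{m-1}),\ K(*^{m-1}1*^{m-1}0*^{m-1}),\ K(*^{2m-1})\Big).$$
It has $O(m)$ nodes.

Let $v$ be a binary word of length $2m$. If $v$ is a factor of a binary word $w$, then $K(v)$ forms the top $l$ levels of a subtree of $K(w)$. Hence $R_l(K(v))\subseteq F(K(w))$. Conversely, one $l$-root of $K(v)$ displays all $2m$ bits. The top $l$ levels of a subtree of $K(w)$ contain at most $2m$ bits, and these are consecutive. So this root is a fork of $K(w)$ only if $v$ is a factor of $w$.

All forks of proper subtrees of $K(v)$ are forks of $K(*^{2m-1})$. By (2), $K(v)\in L(F(e))$ therefore holds exactly when $v$ is a factor of one of the first two words, with the stars replaced by bits. Write $v=yx$ with $|y|=|x|=m$. The $m$ starting positions in the first word give the conditions $y_i=0$, $x_i=1$, one for each $i$. The second word gives $y_i=1$, $x_i=0$. Thus $K(yx)$ is accepted if and only if $x\ne y$.

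For nonempty $X\subseteq\{0,1\}^m$, let $t_X$ be the choice node listing the top blocks of all $K(x)$ with $x\in X$. Let $C_y$ be $K(y)$ with its subtree $K(\varepsilon)$ replaced by a hole. The instances of $C_y[t_X]$ are the trees $K(yx)$ with $x\in X$. So $C_y[t_X]$ is accepted if and only if $y\notin X$. This gives $2^{2^m}-1$ classes.

*Lower bound for wrappers.* Use Proposition 3 with $k=2$, $b=1$ and $d=2^{l-3}=\Theta(\sqrt n)$.

*Upper bound for wrappers.* Let $G$ consist of the marked members of $F(E)$. The *offset* of a node in an example is the level of that example's mark minus the level of the node. The *$(j,\delta)$-color* of a tree is its $j$-color restricted to nodes of offset $\delta$.

Nodes of equal offset have disjoint subtrees. Fewer than $\sqrt n$ of these subtrees have more than $\sqrt n$ nodes. The others have at most $n2^{\sqrt n}$ $j$-roots together. The $(j,\delta)$-color of any tree outside this collection contains only roots of large subtrees. So there are at most $(n+1)2^{\sqrt n}$ $(j,\delta)$-colors.

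For a nonempty view, record whether its tree contains a mark. For type $(j,k)$, also record the set of $(j,\delta)$-colors in the view, for each $\delta$ with $|\delta|<l$. For a view $f(Y_1,\dots,Y_i)$ with $i<k$, record instead $f$ (or that it is absent from $E$) and the sets of $(j-1,\delta)$-colors of each side.

We show that the record determines the signature. Let $V$ and $V'$ have the same record, and suppose $V\subseteq D_\tau(c)$. All trees $c[p]$ with $p\in V$ have their mark at the same level. So the subtrees whose colors were recorded have one and the same offset $\delta$ in every occurrence of these forks in $E$.

Given $p'\in V'$, choose $p\in V$ with the same colors for this $\delta$. In an occurrence of $c[p]$, choose the windows in those subtrees again, as in the replacement property. This gives $c[p']\in F(E)$. The fork $c[p']$ is marked, because either $c$ is marked or both views consist of marked trees. Hence $V'\subseteq D_\tau(c)$, and the converse follows by symmetry.

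A record takes $n^{O(1)}2^{\sqrt n}$ bits, and there are $O(n^2)$ types. Proposition 1 completes the proof. □

### 5.4 Other Representations

The examples of Section 3 also limit what can be gained by abandoning automata. We use the theorem of [8]: two players holding subsets of an $N$-element set must exchange $\Omega(N)$ bits to decide disjointness with error probability at most $1/3$.

**Corollary 1.** *(a) Fix $k\ge2$ and $l\ge3$. There is an example with at most $n$ nodes for whose wrapper the following holds. Every algorithm that decides acceptance in $s$ passes over the tags of a page, in document order and with error probability at most $1/3$, needs $\Omega\big((n/\log n)^{k^{l-3}}/s\big)$ bits of memory.*

*(b) For $k=2$, with $l$, one example and one marked page as input, deciding whether the learned wrapper accepts the page is coNP-complete.*

**Proof** (a) Use the example of Proposition 3 with $2^b=\Theta(n/\log n)$. The tags of $U_r(\langle X\rangle\langle Y\rangle)$ split into a prefix depending only on $X$ and a suffix depending only on $Y$. After checking that their sets are nonempty, two players can decide disjointness by exchanging the algorithm's memory at most $2s$ times.

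(b) A marked fork of the page that is not a fork of the example certifies rejection. Whether $y\in R_j(v)$ can be checked by dynamic programming over pairs of nodes, so the problem is in coNP. For hardness, take a formula in disjunctive normal form with satisfiable terms, padded to $d=2^{l-3}$ variables. Its terms are boxes in $\{0,1\}^d$; let $\rho$ be their union. By Proposition 2 with $p=1$, the page $U_r([\{0,1\}^d])$ is accepted if and only if the formula is a tautology. □

## 6 Related Work

We first discuss work on automata, and then the origins of the combinatorial tools.

### 6.1 Local Languages and Tree Automata

The languages and wrappers studied here are those of [15]. They extend $k$-testable languages [5, 9] and the local unranked automata of Kosala et al. [10], which correspond to $l=2$. Raeymaekers and Bruynooghe use automata to extract in a single run [13], and construct them directly from the examples [14]. We know these two constructions through their description in [15], and are not aware of earlier worst-case lower bounds for this class. Our lower bounds concern minimal automata, so they apply to every construction of equivalent automata. They are compatible with the savings reported on real pages.

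Stepwise automata are due to Carme, Niehren and Tommasi [4]. Martens and Niehren [11] and Piao and Salomaa [12] compare the sizes of different models of unranked automata. Exponential numbers of states also arise in bottom-up tree pattern matching [7], where they are caused by variables in the patterns. Forks have no variables, and the growth here comes from the choice of windows.

### 6.2 Combinatorial Methods

The quantity $\beta(H)$ is the number of formal concepts of $H$. Schütt [16] showed that it is $2^{O(\sqrt m)}$ for a graph with $m$ edges. This is the one-level case of Proposition 5, and it suffices for the upper bound of Theorem 1(b). The extension to many levels, together with Proposition 6, is what removes the dependence on $k$ and $l$. Counting concepts through minimal generators is developed by Albano and Chornomaz [1].

The covering of inequality by bit positions and the random selection in Proposition 9 follow classical arguments of Hansel [6] and the set-pair method of Bollobás [3]. The exchange of subtrees in Proposition 3 is the fooling set method [2].

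## 7 Further Work

Theorem 1(a) is proved for languages. For wrappers our constant depends on $k$ and $l$, and we do not know whether it has to.

Two gaps remain for nondeterministic automata. For fixed $k\ge3$ and $l=3$, the logarithm of their worst-case size lies between $\Omega(n/\log n)$ and $O(n)$. For languages with growing parameters, their worst-case size lies between $2^{2^{\Omega(\sqrt n)}}$ and $2^{2^{O(n)}}$.

Our hard examples are artificial. It would be useful to find a condition, satisfied by generated web pages, that guarantees small automata. Proposition 7 suggests the number of colors as a starting point.

## 8 Conclusion

We have given tight worst-case bounds on deterministic automata for $(k,l)$-contextual tree languages, in terms of both the forks and the examples. For fixed parameters and unrestricted alphabets, the polynomial size that holds at $l=2$ is lost as soon as $l=3$. The exponent is nevertheless only of the order of the square root of the size of the fork set.

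With growing parameters, a single example can force doubly exponentially many states. Discarding the unmarked forks was introduced in [15] to improve generalization. It also lowers the top exponent of this bound from $n$ to $\sqrt n$, and no construction of equivalent automata can lower its order further.
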